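\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Asymptotic normality in total variation of nonparametric estimators for hidden semi-Markov chains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An irreducible discrete-time semi-Markov chain with a known finite number of states is observed through unknown memoryless noise on a finite alphabet. The emission laws are assumed linearly independent, and no row of the kernel may satisfy a linear recurrence of order two. An estimator of the whole kernel is constructed which is asymptotically normal in total variation, at the parametric rate, whenever the sojourn times have a finite moment of some order greater than one. A moment of order one does not suffice, even without noise.
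\end{abstract}

\section{Introduction}

When the states of a semi-Markov process are observed, the asymptotic normality of its empirical kernel goes back to Moore--Pyke \cite{MP} and Gill \cite{Gi}. In discrete time, Barbu--Limnios \cite{BL} treated each entry of the kernel, the distribution matrix sequence and the reliability, and Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY} obtained joint convergence in the product topology. For simultaneous inference over a finite horizon from several trajectories, see \cite{THV}.

When the states are hidden, Barbu--Limnios \cite{BL06}, \cite[Chapter 6]{BL} proved consistency and asymptotic normality of the maximum likelihood estimator for sojourn times with a fixed finite support. The parameter is then finite-dimensional, and the theory of finite hidden Markov chains \cite{BRR} applies. Nonparametric identifiability is known when the hidden chain is Markov \cite{GCR,AHL}; for parametric or finitely supported sojourn laws, see \cite{SPM}. Here we allow unbounded sojourn times of unknown form. We show that the whole kernel can still be estimated at the parametric rate in total variation, and that the noise does not raise the order of moment needed for this.

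Let $E$ be a finite set with $d\ge2$ elements, and put $\tilde E=\{(i,j,k): i,j\in E,\ i\ne j,\ k\ge1\}$. A \emph{kernel} is a nonnegative array $q=(q_e)_{e\in\tilde E}=(q_{ij}(k))$ with $\sum_{j,k}q_{ij}(k)=1$ for each $i$. Having entered $i$, the \emph{semi-Markov chain} $Z$ stays there for $k$ steps and then enters $j$ with probability $q_{ij}(k)$. Jumps from a state to itself leave no trace in $Z$, so we set $q_{ii}=0$. Under $\bP_i$ the chain enters $i$ at time $0$.

We observe $Y_0,\dots,Y_M$, with values in a finite set $F$. Given $Z$, these variables are independent and $Y_t$ has law $g_{Z_t}$. The kernel $q$ and the \emph{emission matrix} $g=(g_i(y))$ are both unknown. We use the following conditions.
\begin{description}
\item[(A1)] The matrix $(\sum_kq_{ij}(k))_{i,j}$ is irreducible.
\item[(A2)] The law of the time between successive entries into a state is aperiodic.
\item[(M$_\alpha$)] $\sum_{i,j,k}k^\alpha q_{ij}(k)<\infty$.
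\item[(B1)] The laws $g_i$, $i\in E$, are linearly independent.
\item[(B2)] For no $i\in E$ are there real $c,c'$ such that $q_{ij}(k+2)=c\,q_{ij}(k+1)+c'q_{ij}(k)$ for all $j$ and all $k\ge1$.
\end{description}
Condition (B2) holds if each sojourn law is a shifted Poisson law, has a power tail, or has bounded support with maximum at least $3$. It excludes memoryless states. Without it the model need not be identifiable (see the Appendix).

For a chain which is not hidden, the following is known.

\begin{Thm}[Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorem 1.3]{OHY}}]
Assume {\rm(A1)}, {\rm(A2)} and {\rm(M$_1$)}, and let $q^{\rm emp}$ be the empirical kernel of $Z_0,\dots,Z_M$. Then $\sqrt M(q^{\rm emp}-q)$ converges in law to a centered Gaussian system in the product topology of $\bR^{\tilde E}$.
\end{Thm}

For $a\ge0$, let $\ell^1_a$ be the Banach space of arrays with finite norm
\[
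\|x\|_a=\sum_{i,j,k}(1+k)^a|x_{ij}(k)|.
\]
The case $a=0$ is the total variation norm. Our main result is the following.

\begin{Thm}\label{main}
There is an estimator $(\hat g,\hat q)$, depending only on $d$ and $Y_0,\dots,Y_M$, with the following property. Let $a\ge0$, and assume {\rm(A1)}, {\rm(B1)}, {\rm(B2)} and {\rm(M$_\alpha$)} for some $\alpha>1+2a$. Then, after a relabelling of the estimated states,
\[
\sqrt M\,(\hat g-g,\ \hat q-q)\xrightarrow[M\to\infty]{\rm d}(G^g,G^q)
\quad\text{in }\bR^{E\times F}\times\ell^1_a
\]
under every $\bP_{i_0}$, where the limit is a centered Gaussian element. If $g$ is known and we take $\hat g=g$, then {\rm(B2)} is not needed.
\end{Thm}

The moment condition is sharp, even when $Z$ is observed.

\begin{Thm}\label{lower}
Let $a\ge0$ and $d=2$. For every sequence of possibly randomized estimators $\hat q$ based on $Z_0,\dots,Z_M$, there is a kernel satisfying {\rm(A1)}, {\rm(A2)}, {\rm(B2)} and {\rm(M$_{1+2a}$)} for which $\sqrt M\|\hat q-q\|_a$ is not bounded in probability.
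\end{Thm}

Theorem \ref{lower} reflects the Borisov--Durst condition $\sum_k\sqrt{f(k)}<\infty$ for samples from a discrete law $f$ (see \cite{Du}).

The difficulty in Theorem \ref{main} lies in the long sojourns. Inverting the noise at all $k$ sites of a sojourn produces, in general, a variance exponential in $k$. Testing whether a stretch looks like a sample from $g_i$ keeps the variance small, but overlooks short visits to other states and does not locate the endpoints exactly. We invert the noise on $o(\log k)$ sites at each end, and test the remaining sites in windows slightly longer than $\log k$. The contribution of the overlooked visits is then subtracted recursively, and this recursion is a contraction for large $k$ when $\alpha>1+2a$.

The estimator is not the maximum likelihood estimator, and we do not claim that it is efficient. It may have negative entries. Taking positive parts and renormalizing preserves the rate $M^{-1/2}$.

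Section \ref{sec:g} constructs $\hat g$. Section \ref{sec:q} constructs $\hat q$ and proves Theorem \ref{main}. Sections \ref{sec:P} and \ref{sec:R} deduce limit theorems, uniform in time, for the quantities studied in \cite{OHY}. The Appendix concerns the sharpness of the assumptions.

\section{Estimation of the emission probabilities}\label{sec:g}

Assume (A1) and (M$_1$). Let $\bP$ be the law of the two-sided stationary version of $(Z,Y)$, which is ergodic, and let $(\cF_t)$ be its filtration. We realize $\bP_i$ as $\bP$ conditioned on $\{Z_{-1}\ne i,\ Z_0=i\}$, an event of probability $\lambda_i>0$. Error terms may therefore be estimated under $\bP$. Minimizers are chosen measurably, and an estimator takes an arbitrary value whenever its definition fails.

A function $\varphi$ of finitely many coordinates of $(Z,Y)$, with time shifts $\varphi_t$, is \emph{admissible} if $\bE[\varphi_t\mid\cF_{t-n}]=0$ for some $n$. A sequence of random vectors is \emph{asymptotically linear} if each coordinate equals $M^{-1}\sum_{t=1}^M\varphi_t+o_P(M^{-1/2})$ for an admissible $\varphi$.

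\begin{Lem}\label{clt}
An asymptotically linear sequence, multiplied by $\sqrt M$, converges to a centered normal law under every $\bP_{i_0}$.
\end{Lem}

\begin{proof}
The sum $\varphi^*_t=\sum_s(\bE[\varphi_s\mid\cF_t]-\bE[\varphi_s\mid\cF_{t-1}])$ has finitely many nonzero terms. It defines a bounded stationary ergodic martingale difference sequence, and $\sum_{t=1}^M(\varphi_t-\varphi^*_t)$ is bounded. Since $\bP_{i_0}$ is obtained by conditioning on an event in $\cF_0$, the martingale central limit theorem \cite{HH} applies under $\bP_{i_0}$.
\end{proof}

\begin{Prop}\label{g}
Assume also {\rm(B1)} and {\rm(B2)}. There is an estimator $\hat g$ with unit row sums such that, after relabelling, $\hat g-g$ is asymptotically linear.
\end{Prop}

Let $\pi(w)$ be the $\bP$-probability that $Z_0Z_1\cdots$ begins with the word $w$, and let $\pi_N$ be the restriction of $\pi$ to $E^N$. For a word $v=i_1^{k_1}\cdots i_r^{k_r}$ written in maximal runs, and for any real array $q$, put
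\[
Q_q(v)=\prod_{l<r}q_{i_li_{l+1}}(k_l)\cdot\Bigl(1-\sum_j\sum_{k<k_r}q_{i_rj}(k)\Bigr).
\]
Then $\sum_lQ_q(vl)=Q_q(v)$. If $v$ begins with $j$ and $w$ ends with a letter other than $j$, the semi-Markov property gives
\begin{equation}\label{ren}
\pi(wv)=\pi(wj)Q_q(v).
\end{equation}
We shall identify $g$ through the ranks of the matrices
\[
T_u^n(w,v)=\sum_iu_i\,\pi(wiv)\qquad(u\in\bR^E),
\]
where $w\in E^n$ and $v$ runs over all finite words. We write $T^n_i$ when $u$ is the indicator $1_i$ of $i$. Comparing such ranks follows the idea of De Lathauwer's uniqueness criterion for block term decompositions \cite{DL}.

\subsection{A rank inequality}

Consider the summable arrays $q_i(j,k)=q_{ij}(k)$ and $s_i(j,k)=\lambda_i\sum_{l\ge k}q_{ij}(l)$, and the shift $(Ax)(j,k)=x(j,k+1)$. Thus $s_i(j,k)=\pi(i^kj)$ for $j\ne i$, and $s_i-As_i=\lambda_iq_i$. Put
\[
\cX_i^n=\spn\{s_i,As_i,\dots,A^ns_i\},\qquad \cX_i=\bigcup_n\cX_i^n,\qquad r_i=\dim\cX_i .
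\]
For $n\ge1$ we have
\begin{equation}\label{step}
\cX_i^n=A\cX_i^{n-1}+\bR q_i,\qquad \dim\cX_i^n=\min(n+1,r_i).
\end{equation}
Since $I-A$ is injective, $r_i=\dim\spn\{A^lq_i:l\ge0\}$. Hence (B2) says that every $r_i$ is at least $3$.

For $\Lambda\subset E$, put $\cX_\Lambda=\bigoplus_{i\in\Lambda}\cX_i$ and $W_\Lambda=\bigoplus_{i\in\Lambda}\bR q_i$. On $\cX_E$, let $D_u$ multiply the $i$th component by $u_i$, let $D_i$ and $D_\Lambda$ be the coordinate projections, and define
\[
(Kx)_j=Ax_j+\Bigl(\sum_ix_i(j,1)\Bigr)q_j .
\]
This is the transition operator of the Markov chain formed by the present state, the next state and the remaining sojourn time. It fixes $s=(s_i)$. Put $x^w=KD_{w_n}\cdots KD_{w_1}s$, and for $v=v_1\cdots v_{n'}$ let $y^v(x)$ be the sum of all entries of $D_{v_{n'}}K\cdots D_{v_1}Kx$. Then
\begin{equation}\label{real}
T^n_u(w,v)=y^v(D_ux^w),\qquad \bigcap_v\ker y^v=\ker K,
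\end{equation}
where the second identity follows from $y^{i^kj}(x)=(Kx)_i(j,k)$ for $j\ne i$. Induction on $n$, using $Ks=s$ and \eqref{step}, gives
\begin{equation}\label{reach}
D_i\spn\{x^w:w\in E^n\}=\cX_i^n,\qquad
\spn\{x^w:w\in E^n,\ w_n=l\}=K\cX_l^{n-1}.
\end{equation}

\begin{Lem}\label{rank}
Let $\Lambda\subset E$ be nonempty. The following hold without {\rm(B2)}.
\begin{enumerate}
\item[(a)] $\dim(\ker K\cap\cX_\Lambda)\le|\Lambda|-1$. If all $r_i$ are infinite, then $\ker K=0$.
\item[(b)] If $\Lambda\ne E$, there are $l\notin\Lambda$ and $x\in\cX_l$ with $0\ne D_\Lambda Kx\in W_\Lambda$. If $\Lambda=E$, there is such an $x$ in each $\cX_l$ with $r_l<\infty$.
\item[(c)] For large $n$, we have $\rank T_i^n=\min(n+1,r_i)$, and every $u$ with support $\Lambda$ satisfies
\[
\rank T_u^n-2\ge\sum_{i\in\Lambda}(\rank T_i^n-2).
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Let $N_i=\{x\in\cX_i:Ax\in\bR q_i\}$. If $r_i<\infty$, the map $(x,c)\mapsto Ax-cq_i$ from $\cX_i\times\bR$ is onto $\cX_i$, so $\dim N_i=1$. If $r_i=\infty$, an element $f(A)s_i$ of $N_i$ gives a polynomial identity $zf(z)=c(1-z)$, so $N_i=0$. Now $\ker K\subset\bigoplus_iN_i$, and $K$ is injective on each $\cX_i$. This proves (a).

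If $\Lambda\ne E$, irreducibility gives $l\notin\Lambda$, $j\in\Lambda$ and $k$ with $q_{lj}(k)>0$, and we take $x=A^{k-1}q_l$. If $\Lambda=E$, we take $0\ne x\in N_l$. This proves (b).

By \eqref{real}, $\rank T_u^n=\dim KD_u\spn\{x^w\}$, which gives the rank of $T^n_i$. By \eqref{step} and \eqref{reach},
\[
D_\Lambda\spn\{x^w\}+W_\Lambda=\bigoplus_{i\in\Lambda}\cX_i^n .
\]
So the first summand has codimension at most $|\Lambda|$, and at most $|\Lambda|-1$ if (b) applies and $n$ is large. By (a), applying $KD_u$ loses at most $|\Lambda|-1$ further dimensions. If (b) does not apply, then $\Lambda=E$ and $K$ is injective, so the total loss is at most $d\le2d-2$. In each case the loss is at most $2|\Lambda|-2$, which proves (c).
\end{proof}

\subsection{Global and local identification}

From now on assume (B1). Let $\chi_i$, $i\in E$, be the columns of $\chi=g^\top(gg^\top)^{-1}$, so that
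\begin{equation}\label{dual}
\bE[\chi_i(Y_t)\mid Z]=1_{\{Z_t=i\}}.
\end{equation}
Let $\cK$ be the set of triples $(g',q',\pi')$ in which $g'$ is a stochastic matrix, $q'$ is a nonnegative array with row sums at most one, and $\pi'$ is a stationary law satisfying \eqref{ren} with $q'$. It is compact for coordinatewise convergence.

\begin{Lem}\label{global}
Assume {\rm(B2)}. If $(g',q',\pi')\in\cK$ and $\pi'_Ng'^{\otimes N}=\pi_Ng^{\otimes N}$ for all $N$, then $(g',\pi')$ is a relabelling of $(g,\pi)$.
\end{Lem}

\begin{proof}
Applying $\chi$ to all letters but one shows that $\sum_i\pi(wiv)g_i$ lies in the row space of $g'$. By Lemma \ref{rank}(c), the $T_i^n$ are linearly independent for large $n$, so these vectors span the row space of $g$. Therefore $g=Bg'$ for an invertible matrix $B$ with unit row sums, and $\pi'_N=\pi_NB^{\otimes N}$.

It follows that correlations of distant cylinders under $\pi'$ are correlations of fixed local functions under $\pi$. So $\pi'$ is ergodic. Also $\rank T'^n_j=\rank T^n_{B_{\cdot j}}>0$, so every letter occurs under $\pi'$. All runs are therefore finite, and \eqref{ren} shows that $q'$ is an irreducible kernel. Its means are finite by stationarity. Thus Lemma \ref{rank} applies to both chains.

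For a large $n$, put $\rho_i=\rank T_i^n-2\ge1$ and $\rho'_j=\rank T'^n_j-2$. Then
\[
\rho'_j\ge\sum_{i:\,B_{ij}\ne0}\rho_i\ge1,\qquad
\rho_i\ge\sum_{j:\,(B^{-1})_{ji}\ne0}\rho'_j .
\]
Given $j$, choose $i$ with $(B^{-1})_{ji}B_{ij}\ne0$. The second inequality gives $\rho_i\ge\rho_j'$, and the first then shows that column $j$ of $B$ has only one nonzero entry. Hence $B$ is a permutation matrix.
\end{proof}

Fix $N\ge3$. Regard $\eta=(\eta_i,\eta_{ij}(k))$, with $i\ne j$ and $1\le k<N$, as a free real parameter subject only to $\sum_j\eta_{ij}(1)>0$. Put
\[
q^\eta_{ij}(k)=\frac{\eta_{ij}(k)-\eta_{ij}(k+1)}{\sum_l\eta_{il}(1)}\qquad(k\le N-2),
\]
and define a vector $\pi^\eta$ on $E^N$ by
\[
\pi^\eta(i^kv)=\eta_{ij}(k)Q_{q^\eta}(v)\quad(v_1=j\ne i),\qquad
\pi^\eta(i^N)=\eta_i-\sum_j\sum_{k<N}\eta_{ij}(k).
\]
A vector $\pi'$ on $E^N$ is evaluated at shorter words by summing over the last letters. The linear map $\eta(\pi')=(\pi'(i),\pi'(i^kj))$ satisfies $\eta(\pi^\eta)=\eta$, and $\pi_N=\pi^{\eta(\pi_N)}$. For real matrices $g'$ with unit row sums, put
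\[
p_N(g',\eta)=\pi^\eta g'^{\otimes N}.
\]

\begin{Lem}\label{local}
Assume {\rm(B2)}. For all large $N$, the derivative of $p_N$ at $(g,\eta(\pi_N))$ is injective.
\end{Lem}

\begin{proof}
Let $(\dot g,\dot\eta)$ be in its kernel, and let $\dot\pi$ be the corresponding derivative of $\pi^\eta$. It suffices to prove $\dot g=0$, for then $\dot\pi=0$ and $\dot\eta=0$. Take $n$ large. Then take $n'$ so large that the $y^v$ with $v\in E^{n'}$ span, on $\bigoplus_i\cX_i^n$, the same space as all the $y^v$. By summing over the last letters we may suppose $N=n+1+n'$.

Let $f$ be a function on $F$ with $gf=0$. Apply $f$ to letter $n+1$ and $\chi$ to the other letters. This gives $\sum_i\pi(wiv)\,\dot g_if=0$, and hence $\dot gf=0$. So $\dot g=Bg$ for a matrix $B$ with zero row sums. Fix $j$ and put $u=B_{\cdot j}$. For functions $\Phi$ on $E^n$ and $\Psi$ on $E^{n'}$, the product rule gives
\begin{equation}\label{four}
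\dot\pi(\Phi\otimes1_j\otimes\Psi)+\pi(\Phi'\otimes1_j\otimes\Psi)+\pi(\Phi\otimes1_j\otimes\Psi')+\pi(\Phi\otimes u\otimes\Psi)=0,
\end{equation}
where $\Phi'$ and $\Psi'$ are obtained by applying $B$ to one letter at a time and summing.

Suppose that $\Lambda=\{j\}\cup\operatorname{supp}u$ has $\sigma+1\ge2$ elements. Put
\[
V=\bigoplus_{i\in\Lambda\setminus\{j\}}\cX_i^n,\qquad
\cU=D_\Lambda K\bigoplus_{l\ne j}\cX_l^{n-1}.
\]
Then $\dim V\ge3\sigma$ and $\cU+W_\Lambda=V\oplus\bR q_j$, so
\[
\dim(\cU\cap V)\ge\dim V-\sigma-1+\dim(\cU\cap W_\Lambda)>\sigma .
\]
For the last inequality, Lemma \ref{rank}(b) shows that either $\cU\cap W_\Lambda\ne0$ or $\dim V\ge n+1$. On the other hand, $V\cap(\ker K+\cX_j^n)$ has dimension at most $\sigma$ by Lemma \ref{rank}(a). Hence some $x\in\cU\cap V$ satisfies $D_ux\notin\ker K+\cX_j^n$.

By \eqref{reach}, $x=D_\Lambda\sum_w\Phi(w)x^w$ for a function $\Phi$ supported on words not ending with $j$. By \eqref{real}, some functional $y=\sum_v\Psi(v)y^v$ vanishes on $\cX_j^n$ but not at $D_ux$. With these choices the second and third terms of \eqref{four} vanish, and the fourth does not. Finally, for every $\eta$,
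\[
\pi^\eta(\Phi\otimes1_j\otimes\Psi)=\Bigl(\sum_w\Phi(w)\pi^\eta(wj)\Bigr)\Bigl(\sum_v\Psi(v)Q_{q^\eta}(jv)\Bigr).
\]
Both factors vanish at the true parameter, because $D_jx=0$ and $y(q_j)=0$. So the first term of \eqref{four} vanishes too, a contradiction. Thus $B$ is diagonal, and hence zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{g}]
Let $\hat p_N$ be the empirical distribution of the words of length $N$ in $Y_0,\dots,Y_M$. Let $(\tilde g,\tilde q,\tilde\pi)$ minimize
\[
\sum_{N\le M}2^{-N}\,|\hat p_N-\pi'_Ng'^{\otimes N}|_1
\]
over $\cK$. By the ergodic theorem, compactness and Lemma \ref{global}, we may relabel so that $\tilde\theta_N=(\tilde g,\eta(\tilde\pi_N))$ tends almost surely to $\theta_N=(g,\eta(\pi_N))$ for every $N$. All later constructions commute with relabelling.

Let $J_N$ be the derivative of $p_N$. Let $\hat g_N$ be the first component of the solution $\theta$ of
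\[
J_N(\theta)^\top(\hat p_N-p_N(\theta))=0
\]
nearest to $\tilde\theta_N$. Suppose that $J_N(\theta_N)$ is injective. By the implicit function theorem, this solution eventually equals $\Pi(\hat p_N)$, where $\Pi$ is smooth and $\Pi(p_N(\theta))=\theta$ near $\theta_N$.

Let $\hat\pi$ be the empirical distribution of the hidden words of length $N$. Let $\bar\pi$ be its orthogonal projection on the linear space of vectors $\pi'$ satisfying
\[
\pi'(i^kv)=\pi'(i^kj)Q_q(v),\qquad
\pi'(i^kj)-\pi'(i^{k+1}j)=q_{ij}(k)\sum_{l\ne i}\pi'(il)
\]
whenever $v_1=j\ne i$ and the words have length at most $N$. Then $\bar\pi\to\pi_N$, and eventually $\bar\pi=\pi^{\eta(\bar\pi)}$.

The defects of $\hat\pi$ in the first set of equations are asymptotically linear by the semi-Markov property. So are those in the second set, since they equal
\[
\sum_{l\ne i}\bigl(\hat\pi(li^kj)-q_{ij}(k)\hat\pi(li)\bigr)+O(1/M).
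\]
Hence $\hat\pi-\bar\pi$, a fixed linear function of the defects, is asymptotically linear. So is $\hat p_N-\hat\pi g^{\otimes N}$, by conditional independence, and therefore so is $\hat p_N-p_N(g,\eta(\bar\pi))$. Applying $\Pi$ to the two terms of this difference shows that $\hat g_N-g$ is asymptotically linear. No rate for $\bar\pi\to\pi_N$ has been used.

It remains to choose $N$ from the data. For $3\le N\le M$ put
\[
a_N=N^{-1}\min\Bigl(1,\ \min_{|v|=1}|J_N(\tilde\theta_N)v|\Bigr),
\]
with $a_N=0$ if this is undefined. Let $\hat g$ be the average of the $\hat g_N$ with weights proportional to $(2a_N-\max_{N'}a_{N'})^+$. Each $a_N$ converges, $a_N\le1/N$, and the maximum has a positive limit by Lemma \ref{local}. So the weights converge, and they are eventually carried by a fixed finite set of $N$ for which $J_N(\theta_N)$ is injective.
\end{proof}

\section{Estimation of the transition probabilities}\label{sec:q}

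In this section we assume (A1), (B1) and (M$_\alpha$) with $\alpha>1+2a$. We use only that $\hat g$ has unit row sums and that $\hat g-g$ is asymptotically linear. This covers the case $\hat g=g$. Constants $C$ may depend on $g,q,a,\alpha$.

\subsection{The estimator}

For $k\ge3$, define the \emph{scale} $m=m(k)$ by $2^{m-1}<\log k\le2^m$, and put
\[
L=\lceil2^m/m\rceil,\qquad b=m^32^m,\qquad \eps=\exp(-m2^m).
\]
Call $k$ \emph{long} if $k\ge3$ and $k\ge10b$. All but finitely many $k$ are long. Fix a smooth function $\omega:\bR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $e=(i,j,k)$ with $k$ long. A \emph{window} is a set $I$ of $b$ consecutive times. By \eqref{dual}, the statistic
\[
\rho(I)=\frac1b\sum_{s\in I}(1-\chi_i(Y_s))
\]
estimates the fraction of $I$ which $Z$ spends outside $i$. We define three tests:
\begin{align*}
O_t^-&=\eps+1-\omega\bigl(m\rho([t-b-1,t-2])-3\bigr),\\
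O_t^0&=\eps+\prod_{I\subset[t+L,\,t+k-L)}\omega(m\rho(I)),\\
O_t^+&=\eps+1-\omega\bigl(m\rho([t+k+1,t+k+b])-3\bigr).
\end{align*}
They ask that the data look like a sample from $g_i$ inside $[t,t+k)$, and not just before or after it. Put
\begin{align*}
\xi_t&=O_t^-\,(1-\chi_i(Y_{t-1})),\\
\zeta_t&=O_t^0\,O_t^+\,\chi_j(Y_{t+k})\prod_{s=0}^{L-1}\chi_i(Y_{t+s})\,\chi_i(Y_{t+k-1-s}).
\end{align*}
The displayed factors involve disjoint sets of times, so they are independent given $Z$. By \eqref{dual} and \eqref{ren},
\begin{equation}\label{w}
w_e(g,q):=\bE_i\zeta_0=\beta_e(g,q)\sum_z\gamma_e(z;g)\,Q_q(zj).
\end{equation}
Here and below $z$ runs over the words of length $k$ which begin and end with $i^L$. The number $\gamma_e(z;g)$ is the expectation of $O_0^0$ when the hidden word is $z$, and
\[
\beta_e(g,q)=\sum_{v\in E^b}Q_q(jv)\,\gamma^+_e(v;g),
\]
where $\gamma_e^+(v;g)$ is the expectation of $O_0^+$ when the hidden word in its window is $v$.

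If $k$ is not long, put $\xi_t=1-\chi_i(Y_{t-1})$ and $\zeta_t=\chi_j(Y_{t+k})\prod_{s=0}^{k-1}\chi_i(Y_{t+s})$, so that $w_e(g,q)=q_e$.

All these expectations are finite sums. They make sense for any real array $q$ and any real matrix $g$ of rank $d$ with unit row sums, with $\chi$ computed from that matrix. Define
\[
\hat w_e=\frac{\sum_t\xi_t\zeta_t}{\sum_t\xi_t\chi_i(Y_t)},
\]
where $\chi$ is computed from $\hat g$ and the sums are over $\sqrt M\le t\le M-2\sqrt M$. Let $K_M=\lfloor\sqrt M/\log M\rfloor$, and define $\check q$ by
\begin{equation}\label{eq}
w_e(\hat g,\check q)=\hat w_e\quad(k\le K_M),\qquad \check q_e=0\quad(k>K_M).
\end{equation}
This is an explicit recursion in $k$. Indeed, $Q_q(i^kj)=q_e$, while $\beta_e$ and the other terms of \eqref{w} involve only sojourns shorter than $k$. Finally, $\hat q$ is obtained by dividing each row of $\check q$ by its sum.

\subsection{Stretches which pass the tests}

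The estimates below concern large $k$. A quantity is \emph{negligible} if it is $O(k^{-r})$ for every $r$. Thus $\eps$ and $2^{-b}$ are negligible, while $b^C$ and $C^L$ are $k^{o(1)}$. A nonnegative array $(x_e)$ is \emph{thin} if $\sum_{K\le k<2K}x_e\le K^{-\alpha+o(1)}$ as $K\to\infty$. Since $\alpha>1+2a$, the Cauchy--Schwarz inequality on dyadic ranges gives
\begin{equation}\label{thin}
\sum_ek^{a+o(1)}\bigl(\sqrt{x_e}+kx_e\bigr)<\infty\quad\text{if $(x_e)$ is thin.}
\end{equation}

Fix $i$ and $m$. A window $I$ is \emph{good} if $Z$ spends a fraction at most $4/m$ of it outside $i$. It is \emph{quiet} if $\rho(I)<3/m$, where $\rho$ is computed from the true $g$. Given $Z$, Hoeffding's inequality shows that
\begin{equation}\label{hoef}
\Bigl|\rho(I)-\frac1b\sum_{s\in I}1_{\{Z_s\ne i\}}\Bigr|\le\frac1{2m}
\end{equation}
except with probability $2\exp(-m2^m/C)$, which is negligible.

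A \emph{string} is a possibly empty sequence of consecutive sojourns $(i_1,i_2,k_1),\dots,(i_n,i_{n+1},k_n)$. Its \emph{length} is $\sum_lk_l$ and its \emph{weight} is the product of the corresponding entries of $q$. Thus $Q_q(zj)$ is the weight of a string of length $k$. A word or string is good if all the windows it contains are good.

\begin{Lem}\label{green}
For large $m$ and every $l\in E$, the first $n$ sojourns form a good string with $\bP_l$-probability at most $2^{-\lfloor n/b\rfloor}$. Moreover,
\[
\Gamma_m:=\max_{i,l}\sum_{\text{\rm good strings from }l}(1+{\rm length})^a\cdot{\rm weight}\le Cb^{1+a}.
\]
\end{Lem}

\begin{proof}
The fraction of $[0,b)$ spent outside $i$ tends to $1-\pi(i)>0$. So for large $m$ this window is good with $\bP_l$-probability at most $1/2$. It is covered by the first $b$ sojourns. Applying this to successive groups of $b$ sojourns proves the first assertion.

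Let $S_n$ be the total length of the first $n$ sojourns. Minkowski's inequality gives
\begin{equation}\label{mink}
\bE_lS_n^\alpha\le Cn^\alpha .
\end{equation}
As $2a<\alpha$, the Cauchy--Schwarz inequality yields $\Gamma_m\le C\sum_n(1+n)^a2^{-\lfloor n/b\rfloor/2}\le Cb^{1+a}$.
\end{proof}

\begin{Lem}\label{gamma}
There is a negligible $\nu_k\ge0$ such that, with $\bar\gamma(z)=1_{\{z\text{\rm\ good}\}}+\nu_k$,
\[
|\gamma_e(z;g')|\le C\bar\gamma(z),\qquad
|\gamma_e(z;g')-\gamma_e(z;g)|\le Ckm\,|g'-g|\,\bar\gamma(z)
\]
whenever $k$ is large, $g'$ has unit row sums and $|g'-g|\le1/k$. Also $\gamma_e(i^k;g)\to1$ and $\beta_e(g,q)\to1$ as $k\to\infty$.
\end{Lem}

\begin{proof}
The product in $O^0_0$ is $Ckm$-Lipschitz in $g'$. Any product of at most $k$ rows of $g$ or $g'$ has total variation at most $(1+C/k)^k\le C$. Replacing the rows one at a time gives both bounds for good $z$.

If $z$ is not good, then some window $I\subset[L,k-L)$ is not good, since both ends of $z$ consist of $i$'s. For all the $g'$ considered, the product in $O_0^0$ vanishes unless $I$ is quiet. Each term of the preceding argument is therefore multiplied by the probability that $I$ is quiet. In that probability the letters are independent, and all but one have laws within $C/k$ of the $g_{z_s}$. It is negligible by Hoeffding's inequality. The term $\eps$ contributes the constant $\eps$.

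The two limits follow from \eqref{hoef} and, for $\beta_e$, from the ergodic theorem.
\end{proof}

Let $H_t^e$ be the event that all the windows in $O_t^0$ are quiet and the two windows in $O_t^\pm$ are not. Put
\[
h_e=\bP(H_0^e),\qquad c_e=\sum_z\bar\gamma(z)Q_q(zj).
\]
By Lemma \ref{gamma}, the true value $w_e=w_e(g,q)$ is at most $Cc_e$.

\begin{Lem}\label{rare}
The arrays $(c_e)$ and $(h_e)$ are thin.
\end{Lem}

\begin{proof}
The range $K\le k<2K$ meets at most two scales. Fix one of them, and fix $i,j$. The terms $\nu_k$ contribute a negligible amount to $\sum_kc_e$. By Lemma \ref{green} and \eqref{mink}, the remaining terms contribute at most
\[
\sum_{n\le b^2}\bP_i(S_n\ge K)+\sum_{n>b^2}2^{-\lfloor n/b\rfloor}\le K^{-\alpha+o(1)}.
\]

If $H_0^{(i,j,k)}$ and $H_0^{(i,j,k')}$ both occur with $k<k'$, the window $[k+1,k+b]$ cannot lie in $[L,k'-L)$. So $k'-k\le b+L$. Hence $\sum_kh_e$ is at most $3b$ times the probability of the union of these events.

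On this union, apart from an event of negligible probability, \eqref{hoef} shows that $Z$ is outside $i$ at some time in $[-b-1,-2]$ and that every window in $[L,K-L)$ is good. So $Z$ jumps at some time $s\in[-b,2b)$. The first $2b$ sojourns after $s$ reach time $L$. Either the next $b^2$ sojourns form a good string, or these $2b+b^2$ sojourns have total length at least $K/2$. Summing over $s$, we bound the probability by $3b(2^{-b}+Cb^{2\alpha}K^{-\alpha})$, as required.
\end{proof}

Say that nonnegative random variables $V_M(k_0)$ have \emph{small tails} if $\sqrt MV_M(k_0)$ is bounded in probability for each large $k_0$, and
\[
\lim_{k_0\to\infty}\limsup_{M\to\infty}\bP(\sqrt MV_M(k_0)>x)=0\quad\text{for all }x>0.
\]

\begin{Lem}\label{noise}
Each $\hat w_e-w_e$ is asymptotically linear, and the variables
\[
N_M(k_0)=\sum_{e:\,k_0<k\le K_M}(1+k)^a|\hat w_e-w_e|
\]
have small tails.
\end{Lem}

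\begin{proof}
Put $\varphi_t(g')=\xi_t(\zeta_t-\chi_i(Y_t)w_e)$, with $\chi$ computed from $g'$ and $w_e$ fixed at its true value. Then
\[
\hat w_e-w_e=\frac1{M\hat\lambda_e}\sum_t\varphi_t(\hat g),\qquad
\hat\lambda_e=\frac1M\sum_t\xi_t\chi_i(Y_t),
\]
where $\hat\lambda_e$ is computed from $\hat g$. Write $\varphi_t=\varphi_t(g)$. By \eqref{dual} and the semi-Markov property,
\begin{equation}\label{mart}
\bE[\varphi_t\mid\cF_{t-2}]=O_t^-\,\bP(Z_{t-1}\ne i,\ Z_t=i\mid\cF_{t-2})\,(\bE_i\zeta_0-w_e)=0,
\end{equation}
with $O_t^-=1$ if $k$ is not long. For fixed $e$, the denominator $\hat\lambda_e$ tends to a positive constant, because $O_t^->0$. Taylor's formula in $g'$ and the ergodic theorem now prove the first assertion. The $O(\sqrt M)$ omitted values of $t$ contribute only $O_P(M^{1/4})$ to $\sum_t\varphi_t$.

\emph{The denominators.} For long $k$, the variable $\hat\lambda_e$ depends only on $(i,m)$, and $m=O(\log\log M)$. Using $g$ in place of $\hat g$ changes it by $O(m|\hat g-g|)$. After this change its conditional variance given $Z$ is $O(b/M)$, and its conditional mean is
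\[
\frac1M\sum_t1_{\{Z_{t-1}\ne i,\ Z_t=i\}}\,\bE[O_t^-\mid Z].
\]
Consider the event that $Z$ enters $i$ at time $t$ and that, for every $m\ge m_0$, it spends a fraction at least $6/m$ of the window in $O^-_t$ outside $i$. For large $m_0$, this event has probability at least $2\lambda_i/3$ by the ergodic theorem. On it, $\bE[O_t^-\mid Z]\ge3/4$ by \eqref{hoef}. Applying the ergodic theorem to this event, we find that, with probability tending to one, $\hat\lambda_e\ge\lambda_i/4$ for all $e$ with $m\ge m_0$ and $k\le K_M$.

\emph{The numerators.} Expand the product $O_t^-O_t^0O_t^+$ in powers of $\eps$. The term without $\eps$ vanishes outside $H_t^e$ whenever $|g'-g|\le1/k$. For such $g'$ we obtain
\begin{align}
|\varphi_t|&\le k^{o(1)}(1_{H_t^e}+\eps+c_e),\label{env}\\
|\varphi_t(g')-\varphi_t|&\le k^{1+o(1)}|g'-g|\,(1_{H_t^e}+\eps+c_e).\label{lip}
\end{align}
If $H_s^e$ and $H_t^e$ both occur with $s<t$, the window in $O_t^-$ is not one of those in $O_s^0$. So $t-s\le b+L$ or $t-s>k-L$. Thus $H_t^e$ occurs for at most $Cb$ times $t\in[-2k,2k]$. Since $k(\eps+c_e)$ is bounded, \eqref{env} gives $\sum_{|t|\le2k}|\varphi_t|\le k^{o(1)}$.

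By \eqref{mart}, $\varphi_s$ and $\varphi_t$ are orthogonal when $|t-s|>2k$. Hence
\[
\frac1M\,\bE\Bigl(\sum_t\varphi_t\Bigr)^2
\le\bE\Bigl[|\varphi_0|\sum_{|t|\le2k}|\varphi_t|\Bigr]
\le k^{o(1)}x_e,\qquad x_e:=h_e+\eps+c_e .
\]
The array $(x_e)$ is thin by Lemma \ref{rare}. Also $|\hat g-g|\le1/K_M$ with probability tending to one. Using \eqref{lip}, we conclude that, with probability tending to one,
\[
\sqrt MN_M(k_0)\le V'+\sqrt M|\hat g-g|\,V'',
\]
where $V',V''\ge0$ satisfy $\bE V'\le\sum_{k>k_0}k^{a+o(1)}\sqrt{x_e}$ and $\bE V''\le\sum_{k>k_0}k^{a+1+o(1)}x_e$. Now apply \eqref{thin}.
\end{proof}

\subsection{Stability of the recursion}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta=\check q-q$. At the true parameter, the coefficient of $q_e$ in $w_e$ is positive for every $e$. So $\check q_e$ is locally a smooth function of $\hat g$ and finitely many $\hat w_{e'}$. By Lemma \ref{noise}, each $\delta_e$ is asymptotically linear. By Lemma \ref{clt}, the finite-dimensional distributions of $\sqrt M(\hat g-g,\delta)$ converge to centered normal laws.

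We turn to tightness. Since $\alpha-a>1$,
\begin{equation}\label{cut}
\sum_{e:\,k>K_M}(1+k)^a|\delta_e|\le CK_M^{a-\alpha}=o(M^{-1/2}).
\end{equation}
Put $\Delta(n)=\sum_{e:\,k\le n}(1+k)^a|\delta_e|$ and $\kappa_M=\sqrt{(\log M)/M}$. Let $k_0$ and $M$ be large, let $k_0<k_1\le K_M$, and suppose for the moment that
\begin{equation}\label{hyp}
|\hat g-g|\le\kappa_M,\qquad \Delta:=\Delta(k_1-1)\le\kappa_M .
\end{equation}
Note that $km\kappa_M\to0$ uniformly in $k\le K_M$.

Expand the product of the entries of $\check q=q+\delta$ along a string, and call a sojourn \emph{marked} if its factor comes from $\delta$. A set of $r$ marks divides the string into $r+1$ unmarked pieces. The strings which start from a given state and have at most $n$ sojourns have total weight $n+1$. So for $k\le k_1$,
\begin{equation}\label{crude}
\sum_{z\ne i^k}|Q_{\check q}(zj)-Q_q(zj)|\le\sum_{r\ge1}(k+1)^{r+1}\Delta^r\le Ck^2\Delta .
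\end{equation}
The same expansion gives $\sum_{v\in E^b}|Q_{\check q}(jv)-Q_q(jv)|\le Cb^2\Delta$, since the last factor of $Q$ changes by at most $\Delta$. Consequently
\[
|\beta_e(\hat g,\check q)-\beta_e(g,q)|\le Cb^2(|\hat g-g|+\Delta).
\]
By Lemma \ref{gamma}, both $\beta_e(\hat g,\check q)$ and $\gamma_e(i^k;\hat g)$ are at least $1/2$ for $k_0<k\le k_1$. Divide \eqref{eq} and \eqref{w} by their factors $\beta_e$ and subtract. Lemma \ref{gamma} yields
\begin{equation}\label{one}
|\delta_e|\le C|\hat w_e-w_e|+k^{1+o(1)}c_e(|\hat g-g|+\Delta)
+C\sum_{z\ne i^k}\bar\gamma(z)\,|Q_{\check q}(zj)-Q_q(zj)|.
\end{equation}
We multiply by $(1+k)^a$ and sum over $k_0<k\le k_1$. The second term is controlled by \eqref{thin}. The part of the third term containing $\nu_k$ is controlled by \eqref{crude}.

It remains to treat the good words $z\ne i^k$. Fix $i$ and a scale $m$, and sum over all $j$ and all $k\le k_1$ of that scale. The unmarked pieces are good strings, and the function $(1+k)^a$ is submultiplicative. So the terms with $r\ge2$ marks contribute at most $\Gamma_m^{r+1}\Delta^r$. By Lemma \ref{green}, their sum over $r$ and $m$ is at most $(\log M)^C\Delta^2$.

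Now consider the terms with one mark. The first and last sojourns of $z$ are distinct, and both have length at least $L$. Thus the piece before the mark is empty or begins with such a sojourn, and the piece after the mark is empty or ends with one. The two pieces are not both empty. These terms therefore contribute at most $(2u_m+u_m^2)\Delta$, where
\[
u_m=\Gamma_m\max_l\sum_j\sum_{k\ge L}(1+k)^aq_{lj}(k)
\le Cb^{1+a}L^{a-\alpha}\le Cm^C2^{-(\alpha-1-2a)m}.
\]
The series $\sum_mu_m$ converges, because $\alpha>1+2a$.

We have shown that \eqref{hyp} implies
\begin{equation}\label{contract}
\Delta(k_1)-\Delta(k_0)\le CN_M(k_0)+\bigl(v(k_0)+o(1)\bigr)\bigl(|\hat g-g|+\Delta(k_1-1)\bigr).
\end{equation}
Here $v(k_0)\to0$ as $k_0\to\infty$, and $o(1)$ refers to $M\to\infty$. Both are deterministic and independent of $k_1$.

Fix a large $k_0$ with $v(k_0)<1/4$. The variable
\[
B_M=2\Delta(k_0)+2CN_M(k_0)+|\hat g-g|
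\]
is $O_P(M^{-1/2})$, so $B_M\le\kappa_M$ with probability tending to one. On this event, induction on $k_1$ in \eqref{contract} shows that the recursion is well defined, that \eqref{hyp} holds at every step, and that $\Delta(K_M)\le B_M$.

We may now use \eqref{contract} with $k_1=K_M$ and let $k_0$ increase. By Lemma \ref{noise} and \eqref{cut}, the variables $\sum_{k>k_0}(1+k)^a|\delta_e|$ have small tails. Together with finite-dimensional convergence, this proves that $\sqrt M(\hat g-g,\check q-q)$ has a centered Gaussian limit in $\bR^{E\times F}\times\ell^1_a$. Normalization of the rows fixes $q$ and is smooth near $q$ in $\ell^1_a$. The delta method gives the assertion for $\hat q$.
\end{proof}

\section{Estimation of the matrix convolution inverse and the distribution matrix sequence}\label{sec:P}

Let $*$ denote the convolution of matrix sequences, with unit $\delta I$, and put
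\[
(\cS x)_{ij}(k)=1_{\{i=j\}}\sum_l\sum_{k'>k}x_{il}(k').
\]
Let $\psi=(\delta I-q)^{(-1)}$ be the convolution inverse. The sequence $P_{ij}(k)=\bP_i(Z_k=j)$ equals $\psi*\cS q$ (see \cite[Section 4]{OHY}). Define $\hat\psi$ and $\hat P$ by substituting $\hat q$ for $q$.

For an observed chain, the corresponding limit theorems in the product topology are \cite[Theorems 3.3 and 4.3]{OHY}. Convergence in norm allows us to use Banach algebras, as Gr\"ubel--Pitts \cite{GP} did for renewal functions.

\begin{Thm}
Assume {\rm(A1)}, {\rm(B1)}, {\rm(B2)} and {\rm(M$_\alpha$)} for some $\alpha>1$. After the relabelling of Theorem \ref{main},
\[
\sqrt M(\hat\psi-\psi,\ \hat P-P)\xrightarrow[M\to\infty]{\rm d}
\bigl(\psi*G^q*\psi,\ \psi*G^q*P+\psi*\cS G^q\bigr)
\]
in the product topology, under every $\bP_{i_0}$. If {\rm(A2)} holds and $\alpha>3$, the estimators are bounded sequences with probability tending to one, and the convergence holds in the supremum norm over all times.
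\end{Thm}

\begin{proof}
Since $\hat q$ has unit row sums, each coordinate of $\hat\psi$ and $\hat P$ is a polynomial in finitely many entries of $\hat q$. The derivatives are the displayed linear maps, and the first assertion follows.

For the second, let $x(z)=\sum_kx(k)z^k$ for $x\in\ell^1_1$ with unit row sums. Then $\det(I-x(z))=(1-z)c_x(z)$, and $x\mapsto c_x$ is a smooth map into the algebra of summable sequences.

Fix $i$ and put $U=E\setminus\{i\}$. Let $q_{UU}$ be the restriction of $q$ to $U\times U$, and let $f$ be the generating function of the time between entries into $i$. The Schur complement formula gives
\[
c_q(z)=\det(I-q_{UU}(z))\,\frac{1-f(z)}{1-z}.
\]
On the closed unit disc, the first factor has no zero by (A1). The second has none by (A2), its value at $1$ being $1/\lambda_i$. By Wiener's lemma, $x\mapsto1/c_x$ is smooth near $q$ with values in the same algebra.

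The convolution inverse of $\delta I-x$ is the sequence of partial sums of the coefficients of $\operatorname{adj}(I-x(z))/c_x(z)$. It is therefore a smooth function of $x$ with values in $\ell^\infty$. Also $\cS$ is bounded from $\ell^1_1$ to the summable sequences. Apply Theorem \ref{main} with $a=1$ and the delta method.
\end{proof}

\section{Estimation of the reliability vector sequence}\label{sec:R}

Let $U$ be a nonempty proper subset of $E$. The reliability $R_i(k)=\bP_i(Z_0,\dots,Z_k\in U)$, $i\in U$, satisfies
\[
R=\psi_{UU}*(\cS q)_U,\qquad \psi_{UU}=(\delta I-q_{UU})^{(-1)},
\]
where $(\cdot)_U$ is the vector of diagonal entries indexed by $U$ (see \cite[Section 5]{OHY}). Define $\hat R$ by substituting the relabelled $\hat q$ for $q$. The next theorem is the counterpart of \cite[Theorem 5.3]{OHY} for hidden chains, and it is uniform in time.

\begin{Thm}
Assume {\rm(A1)}, {\rm(B1)}, {\rm(B2)} and {\rm(M$_\alpha$)} for some $\alpha>1$. Then, under every $\bP_{i_0}$,
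\[
\sqrt M(\hat R-R)\xrightarrow[M\to\infty]{\rm d}\psi_{UU}*G^q_{UU}*R+\psi_{UU}*(\cS G^q)_U
\]
in the supremum norm over all $i\in U$ and $k\ge0$, the estimator being bounded with probability tending to one.
\end{Thm}

\begin{proof}
By (A1), the matrix $\sum_kq_{UU}(k)$ has spectral radius less than one. Thus $\delta I-q_{UU}$ is invertible in the Banach algebra of summable matrix sequences, where inversion is smooth. The map $\cS$ is bounded from $\ell^1_0$ to $\ell^\infty$. Apply Theorem \ref{main} with $a=0$ and the delta method.
\end{proof}

\stepcounter{section}
\section*{Appendix: Sharpness of the assumptions}

\subsection{The moment condition}

\begin{proof}[Proof of Theorem \ref{lower}]
We use Assouad's method along a sequence of sample sizes. Let $f_0$ be the probability law proportional to $k^{-2-2a}(\log(k+1))^{-2}$, $k\ge1$. It has a finite moment of order $1+2a$, but $\sum_ll^a\sqrt{f_0(2l)}=\infty$. Choose disjoint finite sets $I_n$ of positive integers and sample sizes $M_n\uparrow\infty$ such that
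\[
\sum_{l\in I_n}l^a\sqrt{f_0(2l)}\ge n,\qquad M_nf_0(2l)\ge1\quad(l\in I_n).
\]
Let $0<c<1/2$, and let the $\sigma_l$ be independent uniform signs. For $l\in I_n$, add $c\sigma_l\sqrt{f_0(2l)/M_n}$ to $f_0(2l)$ and subtract it from $f_0(2l-1)$. The resulting law $f$ lies between $f_0/2$ and $2f_0$.

The kernel $q_{12}=q_{21}=f$ satisfies (A1), (A2) and (M$_{1+2a}$). It satisfies (B2) because a summable solution of a linear recurrence decays exponentially.

The path $Z_0,\dots,Z_{M_n}$ is a function of $M_n$ independent variables with law $f$. Reversing one sign $\sigma_l$, $l\in I_n$, changes $f$ by $O(c^2/M_n)$ in squared Hellinger distance. So, for small $c$, the sign of $\hat q_{12}(2l)-f_0(2l)$ differs from $\sigma_l$ with probability at least $1/4$.

Give the index $l$ the weight $l^a\sqrt{f_0(2l)}$. The weighted fraction of wrong signs in $I_n$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. On that event, $\sqrt{M_n}\|\hat q-q\|_a\ge cn/8$. By the reverse Fatou lemma, some fixed choice of all the signs satisfies
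\[
\limsup_{n\to\infty}\bP_{i_0}\bigl(\sqrt{M_n}\|\hat q-q\|_a\ge cn/8\bigr)\ge1/8 .\qedhere
\]
\end{proof}

\subsection{The recurrence condition}

Let $E=\{1,2\}$, and let $g_1,g_2$ be distinct and strictly positive. Form $Z$ by concatenating independent blocks, equal to $i$ with probability $a_i>0$ and to $ii$ with probability $b_i>0$. This is a semi-Markov chain satisfying (A1), (A2) and every moment condition. It fails (B2), since
\[
q_{ij}(k+2)=a_iq_{ij}(k+1)+b_iq_{ij}(k).
\]
The stationary law of $Y$ depends only on $\sum_ia_ig_i$ and $\sum_ib_i\,g_i\otimes g_i$.

Rotating the pair $(\sqrt{b_1}g_1,\sqrt{b_2}g_2)$ through a small angle preserves the second sum and defines new positive $b'_i$ and $g'_i$. The first sum can then be written as $\sum_ia'_ig'_i$ with $a'_i>0$. This gives a continuum of models with different emission laws and the same stationary law of $Y$. So (B2) cannot be dropped, nor replaced by the exclusion of recurrences of order one.

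\end{document}
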